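\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\underline{\underline{\Gamma}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{The exact gain of Dirichlet forms in the simulation of densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

We determine the best possible speed for computing the density of a nondegenerate $\RR^d$-valued Wiener functional $X$ from $N$ independent drawings of $(X,\Gamma[X],A[X])$. If $X$ has $s+1$ Malliavin derivatives, the minimax integrated squared error is of order $N^{-2s/(2s+d^*)}$ with $d^*=\max(\frac{s}{s+1}d,\,d-2)$, whereas $d^*=d$ for drawings of $X$ alone. This speed is reached by an explicit estimator which does not use the value of $s$. The gain comes from a cancellation in Bochner's formula and is lost in general error structures. The speed of the law of large numbers is out of reach, even for $d=1$.

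\medskip
\noindent{\bf R\'esum\'e}

Nous d\'eterminons la vitesse optimale du calcul de la densit\'e d'une fonctionnelle de Wiener non d\'eg\'en\'er\'ee $X$ \`a partir de $N$ tirages ind\'ependants de $(X,\Gamma[X],A[X])$. Si $X$ est $s+1$ fois d\'erivable, le risque quadratique minimax est d'ordre $N^{-2s/(2s+d^*)}$, o\`u $d^*=\max(\frac{s}{s+1}d,\,d-2)$. Le gain provient de la formule de Bochner et dispara\^it dans une structure d'erreur quelconque.

\section{Introduction}

Bouleau [3],[4] proposed to compute the density $f$ of an $\RR^d$-valued random variable $X$ from drawings of the triplet $(X,\GG[X],A[X])$ supplied by a Dirichlet form. Averaging $N$ Gaussian densities with mean $X+\varepsilon A[X]$ and covariance $\varepsilon\GG[X]$, he obtains a mean squared error of order $N^{-8/(8+d)}$, which is that of an ordinary kernel in dimension $d/2$. For $d=1$ he reaches the order $N^{-1}$ by the formula
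\begin{equation}\label{B}
f(x)=\EE\Big[\sign(x-X)\frac{A[X]}{\Gamma[X]}\Big]
+\frac12\EE\Big[\sign(x-X)\,\Gamma\big[X,\frac1{\Gamma[X]}\big]\Big],
\end{equation}
which calls for a fourth quantity.

These results do not say what the triplet is worth. The first one assumes a smooth conditional density of $X$ given $(\GG[X],A[X])$. The full term in $\varepsilon^2$ of the bias contains fourth derivatives of this density, and with four derivatives a kernel of order four does as well with $X$ alone. Under equal hypotheses, does the triplet allow a higher speed than $X$, and what is the highest one? We answer both questions on the Wiener space, for every dimension and every integer order of regularity.

We work with an error structure $(\Omega,\mathcal A,\PP,\DD,\Gamma)$ with generator $A$ (cf [5]), so that
\begin{equation}\label{ipp}
\EE\,\Gamma[Y,V]=-2\EE[V A[Y]],\qquad
A[\varphi(Y)]=\varphi'(Y)A[Y]+\tfrac12\varphi''(Y)\Gamma[Y].
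\end{equation}
We write $\GG[X]$ for the matrix $\Gamma[X_k,X_l]$ and $B[X]$ for the array $B_{jkl}=\Gamma[X_j,\Gamma[X_k,X_l]]$, which plays the part of the fourth quantity in dimension $d$. The main tool is the operator of Bakry and \'Emery [1],
\begin{equation}\label{G2}
\Gamma_2[Y]=A[\Gamma[Y]]-2\Gamma[Y,A[Y]].
\end{equation}
Each term on the right contains third derivatives of $Y$. By Bochner's formula their difference does not.

\medskip
\noindent Example 1. Wiener space.

For the Ornstein-Uhlenbeck structure, $\Gamma[Y]=\|DY\|^2$, $A=-\frac12D^*D$, and
\begin{equation}\label{Boch}
\Gamma_2[Y]=\|D^2Y\|^2+\Gamma[Y].
\end{equation}
The Sobolev spaces are denoted $\DD^{k,p}$, with norms $\|\cdot\|_{k,p}$. By Meyer's inequalities $A$ is bounded from $\DD^{k+2,p}$ to $\DD^{k,p}$ for $1<p<\infty$ (cf [12]). For the Euler scheme of a stochastic differential equation, the triplet is obtained by applying the scheme to a larger equation (cf [3]).

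\medskip
\noindent Example 2. Variable metric.

On $\RR^\ell$, take a smooth positive probability density $\rho$ and a smooth field $g$ of positive definite matrices. Put $\Gamma[Y]=(\nabla Y)^tg\nabla Y$, so that $2A[Y]=\rho^{-1}\dv(\rho g\nabla Y)$. Here the last term of (\ref{Boch}) is replaced by a curvature term which contains second derivatives of $g$ and $\rho$.

\medskip
Sections 2 to 4 deal with the first example and section 5 with the second.

\section{The optimal speed}

Let $s,d\ge1$ be integers. We denote by $\cW_s$ the set of Wiener functionals $X\in(\DD^{s+1,p})^d$ such that
$$\|X\|_{s+1,p}\le M,\qquad \|(\det\GG[X])^{-1}\|_{L^p}\le M .$$
For large $p$ these are the usual hypotheses under which $f$ has $s$ derivatives. They hold, for instance, for the value at a positive time of a uniformly elliptic diffusion with $\cC_b^{s+1}$ coefficients (cf [12]). If $T$ is a list of quantities attached to $X$, we put
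$$\cR_N(T)=\inf_{\hat f}\ \sup_{X\in\cW_s}\ \EE\int_{\RR^d}(\hat f(x)-f(x))^2dx,$$
where $\hat f$ ranges over all measurable functions of $N$ independent drawings of $T$. The sign $\asymp$ means that the ratio of the two sides stays between two positive constants as $N\to\infty$.

\medskip
\noindent{\bf Theorem 2.1} {\it Let $p_0(s,d)\le p<\infty$ and $M\ge M_0(s,d,p)$. Then

\smallskip
a) $\cR_N(X)\asymp\cR_N(X,\GG[X])\asymp N^{-\frac{2s}{2s+d}}$;

\smallskip
b) $\cR_N(X,\GG[X],A[X])\asymp N^{-\frac{2s+2}{2s+2+d}}+N^{-\frac{2s}{2s+d-2}}$;

\smallskip
c) $\cR_N(X,\GG[X],A[X],B[X])\asymp N^{-1}+N^{-\frac{2s}{2s+d-2}}$ if $d\ne2$. If $d=2$, this risk lies between $cN^{-1}$ and $CN^{-1}\log N$.}

\medskip
The main statement is b); a) and c) are given for comparison. The triplet always improves the exponent, and it acts as if the dimension were
$$d^*=\max\Big(\frac{s}{s+1}\,d,\ d-2\Big).$$
For $d\le2s+2$ it is worth exactly one more derivative. For $d\ge2s+2$ it is worth exactly two dimensions, and simulating $B[X]$ does not improve the speed. The case $s=1$ is the hypothesis $X\in(\mathcal DA)^d$ of [3], reinforced by moments only. There the dimension is indeed halved when $d\le4$, and no estimator can halve it when $d\ge5$. Finally, b) shows that the fourth quantity in (\ref{B}) cannot be dispensed with if one wants the speed of the law of large numbers.

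\section{Gaining one derivative}

The starting point is a formula which performs two integrations by parts with only two derivatives of the functional, where three would be expected.

\medskip
\noindent{\bf Theorem 3.1} {\it Let $p\ge5$ and let $Y\in\DD^{2,p}$ be real-valued, with $q=\Gamma[Y]$ such that $1/q\in L^p$. Define $\Gamma_2[Y]$ by (\ref{Boch}) and put
$$R[Y]=\frac{8A[Y]^2-2\Gamma_2[Y]}{q^2}+\frac{2\Gamma[q]-8A[Y]\Gamma[Y,q]}{q^3}.$$
Then, for every $\cC^2$ function $\varphi$ with $\varphi'$ and $\varphi''$ bounded,}
\begin{equation}\label{main}
\EE\,\varphi''(Y)=\EE\Big[\varphi'(Y)\frac{2A[Y]}{\Gamma[Y]}\Big]+\EE\big[\varphi(Y)R[Y]\big].
\end{equation}
{\it Proof.} Let first $Y$ be any polynomial functional, and put $v=1/(\varepsilon+q)$. We write $\varphi$ for $\varphi(Y)$. The symmetry of $A$, applied to $v$ and $\varphi$, gives
$$\EE[\varphi''qv+2\varphi'A[Y]v]=\EE\big[\varphi\,(2v^3\Gamma[q]-2v^2A[q])\big].$$
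By (\ref{G2}), $A[q]=\Gamma_2[Y]+2\Gamma[Y,A[Y]]$. By (\ref{ipp}) with $V=\varphi v^2A[Y]$,
$$-\EE\big[\varphi v^2\Gamma[Y,A[Y]]\big]
=\EE\big[A[Y]\,(\varphi'qv^2-2\varphi v^3\Gamma[Y,q]+2\varphi v^2A[Y])\big].$$
Hence
\begin{align*}
\EE[\varphi''qv]={}&\EE\big[\varphi'A[Y](4qv^2-2v)\big]\\
&+\EE\Big[\varphi\Big((8A[Y]^2-2\Gamma_2[Y])v^2+(2\Gamma[q]-8A[Y]\Gamma[Y,q])v^3\Big)\Big].
\end{align*}
The integrands are continuous functions of $(Y,DY,D^2Y,A[Y])$ with growth of degree at most five. By density and Meyer's inequalities, the identity extends to every $Y\in\DD^{2,p}$. Since $\Gamma[q]\le4q\|D^2Y\|^2$ and $|\Gamma[Y,q]|\le2q\|D^2Y\|$, dominated convergence applies as $\varepsilon\downarrow0$.\fin

For $d=1$, taking for $\varphi$ a regularization of $\frac12|\cdot-x|$, we obtain
$$f(x)=-\EE\Big[\sign(x-X)\frac{A[X]}{\Gamma[X]}\Big]+\frac12\EE\big[|x-X|\,R[X]\big].$$
The first term is that of (\ref{B}) {\it with the opposite sign}. The second is not simulatable from the triplet, but we shall see that it has one more derivative than $f$.

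In dimension $d$, let $\chi(\xi)=\EE e^{i\xi\cdot X}$ and $q(\xi)=\xi^t\GG[X]\xi$. Applying (\ref{main}) to $Y=\xi\cdot X$ and $\varphi(y)=e^{iy}$ gives, for $\xi\neq0$,
\begin{equation}\label{four}
\chi(\xi)=\EE\Big[e^{i\xi\cdot X}\,\frac{-2i\,\xi\cdot A[X]}{q(\xi)}\Big]+r(\xi),
\qquad r(\xi)=-\EE\big[e^{i\xi\cdot X}R[\xi\cdot X]\big].
\end{equation}

\noindent{\bf Lemma 3.2} {\it If $p\ge p_0(s,d)$, there is a constant $C$ such that, for all $X\in\cW_s$,}
$$\|f\|_\infty\le C,\qquad \int|\xi|^{2s}|\chi(\xi)|^2d\xi\le C,\qquad\int|\xi|^{2s+2}|r(\xi)|^2d\xi\le C.$$
{\it Proof.} We use H\"older's inequality a number of times which depends only on $s$ and $d$; this fixes $p_0$. Accordingly, ``bounded in $\DD^k$'' means bounded over $\cW_s$ in $\DD^{k,p'}$, where $p'$ is as large as needed when $p$ is large. Thus $\GG[X]$ is bounded in $\DD^s$, and $A[X]$ and $B[X]$ are bounded in $\DD^{s-1}$.

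Let $(\eta_{jk})$ be the inverse of $\GG[X]$. By (\ref{ipp}), $\EE\,\partial_j\varphi(X)=\EE[\varphi(X)H_j]$ for $\varphi\in\cC_c^\infty$, where
$$H_j=-\sum_k\big(\Gamma[X_k,\eta_{jk}]+2\eta_{jk}A[X_k]\big)$$
is bounded in $L^{d+1}$. Such a relation implies that $X$ has a continuous density, bounded in terms of $d$ and $\|H\|_{L^{d+1}}$ only (cf [2]). This is the first inequality. For $U\in L^2$, Plancherel's formula applied to $f(x)\EE[U|X=x]$ then gives
\begin{equation}\label{pl}
\int|\EE[e^{i\xi\cdot X}U]|^2d\xi\le C\,\EE|U|^2 .
\end{equation}

Call {\it symbol of type $(m,k)$} a finite sum of terms $U\xi^\alpha q(\xi)^{-l}$ with $2l-|\alpha|=m$ and $U$ bounded in $\DD^k$. We claim that such a symbol $\sigma$, with $0\le k\le s$, satisfies
\begin{equation}\label{symb}
\int|\xi|^{2(m+k)}\,\big|\EE[e^{i\xi\cdot X}\sigma(\xi)]\big|^2d\xi\le C.
\end{equation}
If $k\ge1$, relation (\ref{ipp}) with $Y=\xi\cdot X$ and $V=e^{iY}\sigma/q$ gives
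\begin{equation}\label{step}
\EE[e^{i\xi\cdot X}\sigma]=i\,\EE\Big[e^{i\xi\cdot X}\Big(\Gamma\big[\xi\cdot X,\frac\sigma q\big]+\frac{2\sigma\,\xi\cdot A[X]}{q}\Big)\Big].
\end{equation}
As $\Gamma[\xi\cdot X,q]=\sum B_{jkl}\xi_j\xi_k\xi_l$, the new symbol has type $(m+1,k-1)$. So we may suppose $k=0$. By homogeneity, and Sobolev's inequality on the shell $S=\{\frac12<|e|<2\}$,
\begin{align*}
|\xi|^{2m}\big|\EE[e^{i\xi\cdot X}\sigma(\xi)]\big|^2
&\le\sup_{|z|=1}\big|\EE[e^{i\xi\cdot X}\sigma(z)]\big|^2\\
&\le C\sum_{|\alpha|\le d}\int_S\big|\EE[e^{i\xi\cdot X}\partial^\alpha\sigma(z)]\big|^2dz .
\end{align*}
The variables $\partial^\alpha\sigma(z)$ are bounded in $L^2$, uniformly for $z\in S$. Integrating in $\xi$ and using (\ref{pl}) proves (\ref{symb}).

The constant $1$ has type $(0,s)$, which gives the second inequality. The coefficients of $R[\xi\cdot X]$ are built by products and contractions from $DX$, $D^2X$ and $A[X]$. So this symbol has type $(2,s-1)$, which gives the third.\fin

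We now use the empirical characteristic function at low frequencies and the first term of (\ref{four}) at high frequencies. Let $(X^n,\Gamma^n,A^n)$, $n\le N$, be the drawings. For $1\le K\le L$ put
$$
\hat f_{K,L}(x)=\frac1{(2\pi)^dN}\sum_{n=1}^N\int e^{i\xi\cdot(X^n-x)}
\Big(1_{\{|\xi|\le K\}}-\frac{2i\,\xi\cdot A^n}{\xi^t\Gamma^n\xi}\,1_{\{K<|\xi|\le L\}}\Big)d\xi .
$$

\noindent{\it Proof of the upper bounds in theorem 2.1.} We have $\EE|\xi\cdot A[X]/q(\xi)|^2\le C|\xi|^{-2}$. The bias at frequency $\xi$ is $0$, $-r(\xi)$ or $-\chi(\xi)$, according as $|\xi|\le K$, $K<|\xi|\le L$ or $|\xi|>L$. By Plancherel's formula and lemma 3.2,
\begin{equation}\label{risk}
\EE\|\hat f_{K,L}-f\|_2^2\le C\Big(\frac{K^d}N+K^{-2s-2}+\frac1N\int_K^Lt^{d-3}dt+L^{-2s}\Big).
\end{equation}
For a) take $K=L=N^{1/(2s+d)}$; only the $X^n$ are then used. For b) take $K=N^{1/(2s+2+d)}$ and $L=N^{1/(2s+d-2)}$. The third term of (\ref{risk}) is at most $L^{-2s}$ if $d\ge3$. If $d\le2$ it is at most $N^{-1}\log N$, which is negligible.

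For c) take $K=1$ and $L$ as in b), and replace the weight $-2i\,\xi\cdot A[X]/q$ by the one given by (\ref{step}) with $\sigma=1$. This weight is a function of the four simulated quantities, it has no bias, and its second moment is at most $C|\xi|^{-2}$. So (\ref{risk}) holds without its second term.\fin

The choice of $K$ and $L$ can be avoided by linear aggregation (cf [13]).

\medskip
\noindent{\bf Proposition 3.3} {\it There is an estimator, depending on none of $s,p,M$, which reaches the speed b) on all the classes of theorem 2.1.}

\smallskip
\noindent{\it Proof.} Let $F$ be the linear span of the functions $\hat f_{K,L}$, where $K\le L\le2N$ are powers of two. Its dimension is $O(\log^2N)$. Take an orthonormal basis $(\varphi_j)$ of $F$ and $N$ new drawings $\tilde X^n$, and put $\hat f=\sum_j\big(N^{-1}\sum_n\varphi_j(\tilde X^n)\big)\varphi_j$. Conditioning on $F$, we get
$$\EE\|\hat f-f\|_2^2\le\EE\big[\mathrm{dist}(f,F)^2+N^{-1}\|f\|_\infty\dim F\big].$$
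The first term is bounded by (\ref{risk}) for the best $K,L$, and the second is negligible.\fin

\section{Lower bounds}

We must now show that the remainder $r$ cannot be estimated any better. We use functionals of $\ell$ Gaussian coordinates $\omega\in\RR^\ell$, for which $\Gamma[U]=|\nabla U|^2$ and $2A[U]=\Delta U-\omega\cdot\nabla U$. Here $\ell$ is the dimension of the space of points
$$(x,w),\qquad w=(\gamma,a,b,t),$$
where $x,a\in\RR^d$, $\gamma$ is a symmetric matrix, $b=(b_{jkl})$ is symmetric in $k,l$, and $t\in\RR$. The first step is to find a functional for which the simulated quantities are local coordinates.

\medskip
\noindent{\bf Lemma 4.1} {\it There are a smooth map $X^0:\RR^\ell\to\RR^d$, linear outside a compact set and with $\GG[X^0]\ge\frac14I$, and a smooth function $t$ near $0$, with the following property. The map $(X^0,\GG[X^0],A[X^0],B[X^0],t)$ is a diffeomorphism from a neighbourhood of $0$ onto a neighbourhood of $(0,I,0,0,0)$, and it carries the Gaussian measure to the Lebesgue measure.}

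\smallskip
\noindent{\it Proof.} Write $\omega=(\alpha,S,\beta,c,\tau)$, with $\alpha,\beta\in\RR^d$, $S$ a symmetric matrix, $c_{kij}$ symmetric in $i,j$, and $\tau\in\RR$. Near $0$ put
$$X^0_k=\alpha_k+\frac12\sum_jS_{kj}\alpha_j+\frac12\sum_{i,j}c_{kij}\alpha_i\alpha_j+\beta_k\tau^2 .$$
The nonlinear part is $O(|\omega|^2)$. Cutting it off in a small ball makes it small in $\cC^1$, whence $\GG[X^0]\ge\frac14I$. Up to terms $O(|\omega|^2)$,
\begin{align*}
X^0&=\alpha,& A[X^0_k]&=\beta_k+\tfrac12\textstyle\sum_jc_{kjj}-\tfrac12\alpha_k,\\
\GG[X^0]&=I+S,& B_{jkl}&=c_{klj}+c_{lkj}+(\mbox{a linear function of }\alpha).
\end{align*}
An array which is antisymmetric in its first two indices and symmetric in its last two is zero. Hence the differential of $(X^0,\GG[X^0],A[X^0],B[X^0],\tau)$ at $0$ is injective, and so invertible. In these coordinates the Gaussian measure has a smooth positive density. We take for $t$ its primitive in $\tau$ which vanishes at $\tau=0$.\fin

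Fix a small cube $Q=Q'\times Q''$ centered at $(0,I,0,0,0)$, with $x\in Q'$ and $w\in Q''$, whose closure lies in this chart. We identify $Q$ with a subset of $\RR^\ell$. On $Q$,
$$\PP=dx\,dw,\quad X^0=x,\quad\Gamma[x_k,x_l]=\gamma_{kl},\quad A[x_k]=a_k,\quad\Gamma[x_j,\gamma_{kl}]=b_{jkl}.$$

Let $\lambda$ be large, $\varepsilon$ small, and $\delta=\varepsilon\lambda^{-s-1}$, so that $\delta\lambda^2\le\varepsilon$. Consider the cubes $I_\nu=\lambda^{-1}(\nu+(0,1)^d)$, $\nu\in\mathbb Z^d$, contained in $Q'$; their number is of order $\lambda^d$. On the {\it cell} $I_\nu\times Q''$ we use the coordinates $(y,w)$, where $y=\lambda x-\nu$.

A function on a cell is said to be $\cO(\kappa)$ if it is smooth, is supported in a fixed compact subset of $(0,1)^d\times Q''$, and has its derivatives of each order $k\geq0$ in $(y,w)$ bounded by $C_k\kappa$. Here and below, constants do not depend on $\lambda,\nu,\varepsilon$. A fixed smooth differential operator of order $k$ on $\overline Q$ maps $\cO(1)$ into $\cO(\lambda^k)$.

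Given a function $W=\cO(1)$ on each cell and signs $\theta=(\theta_\nu)$, put
$$X^\theta=X^0+\theta_\nu\,\delta\,W e_1\ \mbox{ on the cell }\nu,\qquad X^\theta=X^0\ \mbox{ outside the cells},$$
where $e_1=(1,0,\dots,0)$. Since $\|X^\theta-X^0\|_{\cC^{s+1}(\RR^\ell)}\le C\varepsilon$, we have $X^\theta\in\cW_s$ for $\varepsilon$ small and $M\ge M_0$. Let $f^\theta$ and $f^0$ be the densities of $X^\theta$ and $X^0$.

For finite measures, put $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. The Hellinger distance $h$ does not increase when we take images under a map, or add the same measure to $\mu$ and $\mu'$.

\medskip
\noindent{\bf Lemma 4.2} {\it Let $\varepsilon$ be small enough.

a) If $F,F'$ are $\cO(\varepsilon)$ vector fields in the coordinates $(y,w)$, the images $\mu,\mu'$ under $\mathrm{id}+F$ and $\mathrm{id}+F'$ of the restriction of $\PP$ to the cell satisfy $h^2(\mu,\mu')\le C\lambda^{-d}\|F-F'\|^2_{\cC^1}$.

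b) On $I_\nu$ the density $f^\theta$ depends on $\theta$ only through $\theta_\nu$, and}
\begin{equation}\label{dens}
\Big|f^\theta-f^0+\theta_\nu\,\delta\lambda\,\frac{\partial}{\partial y_1}\int W\,dw\Big|\le C\delta^2\lambda^2 .
\end{equation}
{\it Proof.} Extend $F$ by zero. Then $\mathrm{id}+F$ is a diffeomorphism of the whole space which fixes the complement of the cell, so it maps the cell onto itself. The density of $\mu$ with respect to $\PP$ on the cell is
$$\rho_F=\det(I+\nabla F)^{-1}\circ(\mathrm{id}+F)^{-1}.$$
Hence $\rho_F\ge\frac12$, $|\rho_F-\rho_{F'}|\le C\|F-F'\|_{\cC^1}$ and $|\rho_F-1+\dv F|\le C\|F\|^2_{\cC^2}$. The cell has mass at most $C\lambda^{-d}$, which gives a).

For b), let the only nonzero component of $F$ be $\theta_\nu\delta\lambda W$, along $y_1$. As each cell is mapped onto itself, $f^\theta-f^0=\int(\rho_F-1)\,dw$ on $I_\nu$.\fin

We use Assouad's lemma (cf [14]) in the following form. Suppose that changing one sign of $\theta$ changes the law of $T$ by $h^2\le1/N$. Suppose also that the two possible restrictions $f^\pm$ of $f^\theta$ to each $I_\nu$ satisfy $\int_{I_\nu}(f^+-f^-)^2\ge\kappa^2\lambda^{-d}$. Then
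\begin{equation}\label{ass}
\cR_N(T)\ge c\,\kappa^2.
\end{equation}
Indeed, the two laws of the $N$ drawings have a common part of mass at least $\frac12(1-\frac1{2N})^{2N}\ge\frac18$. Averaged over $\theta$, the risk on each $I_\nu$ is therefore at least $c\kappa^2\lambda^{-d}$.

Fix a nonzero $\Phi\in\cC_c^\infty((0,1)^d)$, and a probability density $\zeta\in\cC_c^\infty(Q'')$ which is even in each coordinate of $b$.

\medskip
\noindent{\it Proof of the lower bounds in a) and c).} Take $W=\zeta(w)\Phi(y)$. By (\ref{dens}) we may take $\kappa=c\delta\lambda=c\varepsilon\lambda^{-s}$. When $X^0$ is replaced by $X^\theta$, the increments of $\lambda X$ and $\GG[X]$ on a cell are $\cO(\delta\lambda)$, and those of $A[X]$ and $B[X]$ are $\cO(\delta\lambda^2)$. Apply lemma 4.2 a) to the field formed by the increments of the simulated quantities, completed by zeros, and project on the corresponding coordinates.

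For $T=(X,\GG[X])$ we get $h^2\le C\varepsilon^2\lambda^{-2s-d}$. With $\varepsilon$ small and fixed and $\lambda=N^{1/(2s+d)}$, (\ref{ass}) gives a). For the four quantities we get $h^2\le C\varepsilon^2\lambda^{2-2s-d}$. Taking $\lambda=N^{1/(2s+d-2)}$ gives the second term of c). Taking $\lambda$ fixed and $\varepsilon=cN^{-1/2}$ gives the first.\fin

\noindent{\it Proof of the lower bound in b).} The second term follows from c). For the first, we must move $f$ by an amount of order $\delta$, while moving the density of the triplet by no more. The difficulty is that $A[X]$ itself moves by $\delta\lambda^2$. We shall arrange that all the large terms are odd in the unobserved variable $b$.

Put $u=b_{111}\zeta(w)$ and $\Delta_\gamma=\sum\gamma_{kl}\partial_k\partial_l$, where the derivatives $\partial$ act on $\Phi$ only. Take $W=W^0+\lambda^{-1}W^1$, with
$$W^0=u\,\Delta_\gamma^2\Phi,\qquad
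W^1=-2\sum_j\Gamma[x_j,u]\,\partial_j\Delta_\gamma\Phi-4u\sum_{j,k,l}b_{jkl}\,\partial_j\partial_k\partial_l\Phi .$$

Consider first the law of the triplet. For smooth functions $v$ on $Q$ and $\Psi$ on $\RR^d$,
$$2A[v\Psi(y)]=\lambda^2v\Delta_\gamma\Psi+2\lambda v\,a\cdot\nabla\Psi
+2\lambda\sum_j\Gamma[x_j,v]\partial_j\Psi+2A[v]\Psi .$$
Apply this to the terms of $W^0$, whose coefficients are $v=u\gamma_{kl}\gamma_{mn}$. The third terms add up to
$$2\lambda\sum_j\Gamma[x_j,u]\,\partial_j\Delta_\gamma^2\Phi
+4\lambda u\sum_{j,k,l}b_{jkl}\,\partial_j\partial_k\partial_l\Delta_\gamma\Phi=-\lambda\Delta_\gamma W^1 .$$
On the other hand, $2A[\lambda^{-1}W^1]=\lambda\Delta_\gamma W^1+\cO(1)$. These contributions cancel, and we have
\begin{align*}
\lambda W&=u\,\lambda\Delta_\gamma^2\Phi+\cO(1),\\
\Gamma[x_k,W]&=u\,\lambda\textstyle\sum_j\gamma_{kj}\partial_j\Delta_\gamma^2\Phi+\cO(1),\\
2A[W]&=u\,\big(\lambda^2\Delta_\gamma^3\Phi+2\lambda\,a\cdot\nabla\Delta_\gamma^2\Phi\big)+\cO(1).
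\end{align*}
The quadratic term $\delta^2\Gamma[W]$ of $\GG[X^\theta]$ is $\cO(\delta^2\lambda^2)$, hence $\cO(\delta)$. So the increment of $(\lambda X,\GG[X],A[X])$ on the cell, completed by zeros along $b$ and $t$, has the form
$$\theta_\nu\,u(w)\,Z(y,\gamma,a)+\cO(\delta),\qquad\mbox{with } uZ=\cO(\varepsilon).$$
The reflection $b\mapsto-b$ preserves $\PP$ on the cell, fixes $(y,\gamma,a)$, and changes $u$ into $-u$. The images of $\PP$ under $\mathrm{id}+uZ$ and $\mathrm{id}-uZ$ therefore have {\it exactly} the same projection on $(y,\gamma,a)$. By lemma 4.2 a), used once for each sign, and the triangle inequality, changing $\theta_\nu$ changes the law of the triplet by
\begin{equation}\label{hel}
h^2\le C\delta^2\lambda^{-d}=C\varepsilon^2\lambda^{-2s-2-d}.
\end{equation}

Consider next the density of $X^\theta$. Since $u$ is odd in $b$, we have $\int W^0dw=0$. Let $\varphi\in\cC_c^\infty(Q')$, and apply (\ref{ipp}) with $Y=X^0_j$ and $V=\varphi(x)\gamma_{kl}u$, extended by zero outside $Q$:
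$$\int_Q\Big(\varphi\gamma_{kl}\Gamma[x_j,u]+\varphi\,u\,b_{jkl}
+u\gamma_{kl}\big((\gamma\nabla\varphi)_j+2a_j\varphi\big)\Big)dx\,dw=0 .$$
The last group of terms is odd in $b$ and has integral zero. Hence, for every $x\in Q'$,
$$\int\gamma_{kl}\Gamma[x_j,u]\,dw=-\int u\,b_{jkl}\,dw .$$
By the evenness of $\zeta$, the integral $\int u\,b_{jkl}\,dw$ vanishes unless $j=k=l=1$, in which case it equals $c_0=\int b_{111}^2\zeta\,dw>0$. Thus $\int W^1dw=(2-4)c_0\,\partial_1^3\Phi$, and (\ref{dens}) becomes
$$|f^\theta-f^0-2c_0\theta_\nu\delta\,\partial_1^4\Phi|\le C\delta^2\lambda^2\le C\varepsilon\delta .$$
As $\Phi$ is nonzero with compact support, $\partial_1^4\Phi\not\equiv0$. For $\varepsilon$ small and fixed we may therefore take $\kappa=c\delta$. With $\lambda=N^{1/(2s+2+d)}$, (\ref{hel}) and (\ref{ass}) give the first term of b). Theorem 2.1 is proved.\fin

In a simulation the drawn paths are known too, but this does not change the lower bounds. Fix $N$ and let $G$ be the $N\times m$ matrix of the first $m$ Gaussian coordinates of the paths. Evaluate $X^\theta$ on the rows of $GU$, where $U$ is an $m\times\ell$ matrix with orthonormal columns, chosen uniformly and not revealed. This changes neither the class nor the density. Given $G$, the matrix $GU$ has the law of $(GG^t/m)^{1/2}\sqrt m\,U'$, where $U'$ consists of the first $N$ rows of $U$. As $m\to\infty$, $GG^t/m\to I$, and $\sqrt m\,U'$ converges in total variation to a standard Gaussian matrix (cf [7]). The paths thus become independent of $GU$ in total variation, and the proof of (\ref{ass}) still applies.

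\section{The role of curvature}

The rules (\ref{ipp}), on which [3] relies, hold in every error structure. They do not suffice to produce any gain.

\medskip
\noindent{\bf Proposition 5.1} {\it For all $s,d\ge1$ there are a smooth map $X:\RR^\ell\to\RR^d$ and a family of structures as in example 2 with the following properties.

a) The variable $(\det\GG[X])^{-1}$, and all the variables obtained by applying at most $s$ operators $\Gamma[X_j,\cdot\,]$ to $\GG[X]$ or $A[X]$, are bounded in every $L^p$, $p<\infty$, uniformly over the family.

b) The minimax risk over the family, for $N$ independent drawings of the triplet, is $\asymp N^{-2s/(2s+d)}$.}

\smallskip
\noindent{\it Proof.} We take $X=X^0$ and modify the Ornstein-Uhlenbeck structure inside $Q$. In the coordinates $(x,w)$ its density is $1$. Its matrix $g$ has $\gamma$ as $xx$-block, and we denote by $g_k$ the rows of the $xw$-block. The relation $A[x_k]=a_k$ reads $\dv_wg_k=2a_k$.

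Choose $v\in\cC_c^\infty(Q'')$ with $\int v\,dw=1$ and $\int v\gamma_{kl}\,dw=\int va_k\,dw=0$ for all $k,l$. Then $v\gamma_{kl}=\dv V_{kl}$ and $va_k=\dv V_k$ for some smooth fields with compact support in $Q''$. Put
$$\psi(x)=\varepsilon\lambda^{-s}\sum_\nu\theta_\nu\,\partial_1\Phi(\lambda x-\nu),\qquad\rho=1+\psi v,$$
and replace $g_k$ by
$$\tilde g_k=\rho^{-1}\Big(g_k+2\psi V_k-\sum_l\partial_l\psi\,V_{kl}\Big),$$
keeping the matrix symmetric and the diagonal blocks unchanged. For small fixed $\varepsilon$, this defines a structure for all $\lambda$ and $\theta$. In it $\GG[X]$ is unchanged. So is $A[X]$, because
$$\sum_l\partial_{x_l}(\rho\gamma_{kl})+\dv_w(\rho\tilde g_k)=2a_k\rho .$$
The matrices $\tilde g$ are bounded in $\cC^{s-1}$, which gives a). The proof of the upper bound in theorem 2.1 a) uses only these bounds, so it applies here.

The density of $X$ is now $f^0+\psi$. The triplet is a fixed function on $\RR^\ell$, and changing one sign changes $\PP$ by $h^2\le C\varepsilon^2\lambda^{-2s-d}$. The argument of (\ref{ass}), with $\kappa=c\varepsilon\lambda^{-s}$ and $\lambda=N^{1/(2s+d)}$, gives the lower bound.\fin

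On the Wiener space the gain extends to conditional expectations. Let $U\in\DD^{s+1,p}$. Replacing $v$ by $Uv$ and $V$ by $UV$ in the proof of theorem 3.1 gives, for $p$ large,
\begin{align*}
\EE[U\varphi''(Y)]={}&\EE\Big[U\varphi'(Y)\frac{2A[Y]}q\Big]\\
&+\EE\Big[\varphi(Y)\Big(UR[Y]+\frac{2A[U]}q+\frac{4A[Y]\Gamma[Y,U]-2\Gamma[U,q]}{q^2}\Big)\Big].
\end{align*}
For $Y=\xi\cdot X$ the last factor is again a symbol of type $(2,s-1)$, and $U$ has type $(0,s)$. Multiplying the $n$-th term of $\hat f_{K,L}$ by the drawing of $U$ therefore estimates $f(x)\EE[U|X=x]$ with the bound (\ref{risk}). No derivative of $U$ has to be simulated.

We end with the relation to earlier work. The speed in a) is the classical one for densities with $s$ derivatives (cf [14]). The upper bound in c) is a Fourier version of the methods based on the full integration by parts weight: see [9] and [3] for $d=1$, and [11], [10] for $d\ge2$. In regression, it is known that data on derivatives improve the speed [8]. Differentiating integrals over level sets twice by means of Bochner's formula is a familiar device in geometric analysis, for instance in Colding's monotonicity formulae [6]. To our knowledge its use in simulation, and both bounds in b), are new.

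\end{document}
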